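# A two-slope theorem for group problems with any number of rows

Claude

*Autonomous unpublished manuscript*

The infinite group problem with $k$ rows is considered. Instead of counting the gradients of a minimal valid inequality, we ask along which directions it has two slopes. A continuous, or one-sidedly continuous, minimal valid inequality is shown to be extreme if these directions are not contained in the union of two rational hyperplanes. Piecewise linearity is not assumed. The two-slope theorem and the $(k+1)$-slope theorem are special cases, and for a continuous minimal inequality two slopes on a single line that is dense in the group suffice. For every $k$ and every right-hand side, the sets of directions which force a continuous minimal inequality to be extreme are determined exactly. A version for finite abelian groups is given. The new condition holds for a residual set of the continuous minimal inequalities.

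## 1. Review of the problem and of the slope theorems

Our starting point is the two-slope theorem of Gomory and Johnson [10]. The proofs below use only standard analysis and the facts quoted in this section.

### 1.1. *The problem* $\mathrm P(G,u_0)$

Let $I$ be the group of real numbers modulo 1. The group $G$ will be $I^k$ unless it is stated to be a finite abelian group. Functions on $I^k$ are identified with periodic functions on $\mathbb R^k$. For $u_0\in G\setminus\{0\}$, a *solution* of $\mathrm P(G,u_0)$ is a non-negative integer-valued function $t$ of finite support with
$$\sum_{u\in G}u\,t(u)=u_0 .$$

A *direction* is a unit vector of $\mathbb R^k$. A *rational hyperplane* is a set $z^\perp=\{d: z\cdot d=0\}$ with $z\in\mathbb Z^k\setminus\{0\}$. For $k=1$ it is the single point $0$. By Kronecker's theorem, a linear subspace has dense image in $I^k$ exactly when it lies in no rational hyperplane.

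### 1.2. *Inequalities*

A function $\pi\ge0$ on $G$ is a *valid inequality* if $\sum\pi(u)t(u)\ge1$ for every solution $t$. A valid inequality $\pi$ is *minimal* if no other valid inequality lies below it, and *extreme* if it is not the midpoint of two different valid inequalities. It is a *facet* if no other valid inequality holds with equality at every solution at which $\pi$ does. Facets are extreme, and extreme inequalities are minimal.

Write
$$\Delta\pi(u,v)=\pi(u)+\pi(v)-\pi(u+v).$$
A function is *subadditive* if $\pi\ge0$, $\pi(0)=0$ and $\Delta\pi\ge0$.

**Theorem 1.1** ([8, 9]; see [2]). *A function $\pi$ is a minimal valid inequality if and only if it is subadditive and $\pi(u)+\pi(u_0-u)=1$ for all $u$.*

**Theorem 1.2** ([11, 3]). *Let $\pi$ be minimal for $\mathrm P(I^k,u_0)$. If $\pi$ is the only minimal $\theta$ for which $\Delta\theta$ vanishes wherever $\Delta\pi$ does, then $\pi$ is a facet.*

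### 1.3. *Earlier slope theorems*

Piecewise linear functions are always understood to have locally finitely many pieces.

**Theorem 1.3** [10, Theorem 3.3 and Corollary 3.4]. *Let $\pi$ be a continuous, piecewise linear, subadditive function on $I$ with two slopes and $\pi(u_0)=1$. Then $\pi$ is extreme among the subadditive functions with value $1$ at $u_0$. If $\pi$ is minimal, it is an extreme valid inequality.*

Gomory and Johnson later showed that these minimal inequalities are facets [11]. Cornuéjols and Molinaro [5] proved a three-slope theorem for two rows. Basu, Hildebrand, Köppe and Molinaro then obtained the following result, which is the closest predecessor of ours.

**Theorem 1.4** [3]. *Let $\pi$ be a continuous, piecewise linear minimal valid inequality for $\mathrm P(I^k,u_0)$ which does not factor through a linear map into $\mathbb R^{k-1}$. If $\pi$ has at most $k+1$ gradients, it is a facet.*

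A preliminary lemma of [3] shows that such a function has exactly $k+1$ gradients and that they positively span $\mathbb R^k$. In particular, they are affinely independent.

Extreme inequalities which are discontinuous [6], or continuous but not piecewise linear [1], are known. They lie outside these theorems and were treated by separate arguments.

### 1.4. *The results*

Section 2 defines what it means for $\pi$ to have *two slopes along a direction* $d$. The definition uses increments rather than derivatives. It holds, in particular, when $\pi$ is Lipschitz and its derivative along $d$ takes at most two values almost everywhere.

The main result is Theorem 3.1. It says that a one-sidedly continuous minimal valid inequality is extreme if its two-slope directions are not contained in two rational hyperplanes. The number of gradients is not restricted, and the function need not be Lipschitz. Theorem 1.3 is a special case, and Theorem 1.4 follows with the help of Property 3.4.

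For continuous functions more can be said. Theorem 3.6 describes all decompositions of $\pi$ when its two-slope directions are not contained in one rational hyperplane. Theorem 4.3 gives, for each $u_0$, a necessary and sufficient condition on a set of directions to force extremality. Theorem 4.4 shows that Theorem 3.1 applies to a residual set of the continuous minimal inequalities, whereas the piecewise linear ones form a set of the first category.

## 2. Two slopes along a direction

### 2.1. *Summands*

Let $\pi$ be subadditive. Call $\rho$ a *summand* of $\pi$ if both $\rho$ and $\pi-\rho$ are subadditive. Then
$$0\le\rho\le\pi,\qquad 0\le\Delta\rho\le\Delta\pi. \tag{2.1}$$

**Property 2.1.** *Let $\pi$ be minimal. If $\rho\ne0$ is a summand, then $\rho(u_0)>0$ and $\rho/\rho(u_0)$ is minimal. The inequality $\pi$ is extreme if and only if all its summands are multiples of $\pi$.*

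**Proof.** By (2.1) and Theorem 1.1, $\rho(u)+\rho(u_0-u)=\rho(u_0)$ for all $u$. This gives the first assertion. If $\rho$ is not a multiple of $\pi$, then $\pi$ is a proper convex combination of the normalizations of $\rho$ and $\pi-\rho$, and these differ.

Conversely, let $\pi=\frac12\theta_1+\frac12\theta_2$ with $\theta_1,\theta_2$ valid. Both are minimal, since otherwise $\pi$ could be lowered. Hence $\frac12\theta_1$ is a summand. If it is a multiple of $\pi$, evaluation at $u_0$ gives $\theta_1=\pi$. ∎

For a step $h\in G$, subadditivity confines the increment $\pi(u+h)-\pi(u)$ to the interval $[-\pi(-h),\pi(h)]$. The distance from the increment to the nearer end of this interval is
$$\delta(u,h)=\min\{\Delta\pi(u,h),\ \Delta\pi(u+h,-h)\}. \tag{2.2}$$
The proof of Theorem 1.3 rests on the fact that a subadditivity relation which is tight for $\pi$ is tight for its summands. The next lemma is a form of that idea which does not need exact equality.

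**Lemma 2.2.** *Let $\rho$ be a summand of $\pi$ and let $h\in G$. There is a $\lambda\in[0,1]$ such that $\psi=\rho-\lambda\pi$ satisfies*
$$|\psi(u+h)-\psi(u)-\psi(h)|\le\delta(u,h),\qquad u\in G. \tag{2.3}$$

**Proof.** By (2.1) we can choose $\lambda\in[0,1]$ with $\rho(h)+\rho(-h)=\lambda(\pi(h)+\pi(-h))$. Then $\psi(-h)=-\psi(h)$, so
$$\psi(u+h)-\psi(u)-\psi(h)=-\Delta\psi(u,h)=\Delta\psi(u+h,-h).$$
Again by (2.1), $|\Delta\psi|\le\Delta\pi$. Applying this to each of the last two expressions gives (2.3). ∎

### 2.2. *One-sided continuity*

A subadditive $\pi$ on $I^k$ will be called *one-sidedly continuous* if for each $u$ there is a nonempty open cone $C\subset\mathbb R^k$ such that, as $v\to0$ within $C$,
$$\pi(v)\to0,\quad\text{and either}\quad \pi(u+v)\to\pi(u)\quad\text{or}\quad\pi(u-v)\to\pi(u). \tag{2.4}$$
Every continuous subadditive function has this property. For $k=1$ it is enough that $\pi$ be continuous from the left or from the right at each point. The use of one-sided continuity at the origin to control summands goes back to Dey, Richard, Li and Miller [6].

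**Lemma 2.3.** *Let $\pi$ be one-sidedly continuous, let $\rho$ be a summand, and let $\psi$ be a linear combination of $\rho$ and $\pi$. Then $\psi$ is bounded and continuous almost everywhere. If $\psi$ is constant almost everywhere, then $\psi=0$ everywhere. If $\pi$ is continuous, so is $\psi$.*

**Proof.** By (2.4), $\pi$ is bounded on some open set. Finitely many translates of this set cover $I^k$, so $\pi$ is bounded by subadditivity, and so is $\rho$.

Fix $u$ and its cone $C$. By (2.1), $\rho(v)\to0$ as $v\to0$ within $C$. In the first case of (2.4), $\Delta\pi(u,v)\to0$. Hence $\Delta\rho(u,v)\to0$ and $\rho(u+v)\to\rho(u)$. In the second case, the same argument with $\Delta\pi(u-v,v)$ gives $\rho(u-v)\to\rho(u)$. Thus $\psi$ is continuous at each $u$ from within an open cone with apex $u$.

For $\eta>0$, let $Z$ be the closed set on which the oscillation of $\psi$ is at least $\eta$. Near any point $u$, the cone just found is disjoint from $Z$. So $Z$ has no point of density, and it has measure zero. It follows that $\psi$ is continuous almost everywhere, and in particular measurable.

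If $\psi=c$ almost everywhere, the limits within the cones give $\psi=c$ everywhere, and $c=\psi(0)=0$. The last assertion follows from $|\rho(u+v)-\rho(u)|\le\max\{\pi(v),\pi(-v)\}$. ∎

### 2.3. *Two-slope directions*

A subadditive $\pi$ on $I^k$ has *two slopes along the direction* $d$ if the following holds for every $\varepsilon>0$. There are $s\in(0,\varepsilon)$ and $h\in\mathbb R^k$ with $|h/s-d|<\varepsilon$ such that each point of $I^k$ is at distance less than $\varepsilon$ from some $v$ satisfying
$$\sum_{0\le j<1/s}\delta(v+jh,h)<\varepsilon. \tag{2.5}$$
In words, each unit segment parallel to $d$ is close to a fine arithmetic progression on which the increments of $\pi$ take two values, up to a small total error. The two values may coincide. The set of two-slope directions of $\pi$ is denoted $D(\pi)$.

We first check that the usual meaning of the words is included.

**Property 2.4.** *Let $\pi$ be continuous and subadditive, and let $a\ge b$. Suppose that, for all $u$ in a dense subset $X$ of $I^k$, the function $r\mapsto\pi(u+rd)$ is locally absolutely continuous with derivative $a$ or $b$ almost everywhere. Then $d\in D(\pi)$, and the steps can be taken to be $h=sd$.*

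**Proof.** For $s>0$ we have $bs\le\pi(u+sd)-\pi(u)\le as$ on $X$, and hence everywhere. In particular, $\pi(sd)\le as$ and $\pi(-sd)\le-bs$.

Fix $u\in X$. Let $e_s(r)$ be the distance from
$$\big(\pi(u+(r+s)d)-\pi(u+rd)\big)/s$$
to the set $\{a,b\}$. Then $\delta(u+rd,sd)\le s\,e_s(r)$. So, for $s\le1$,
$$\frac1s\int_0^s\sum_{0\le j<1/s}\delta(u+(r+js)d,\,sd)\,dr\le\int_0^2e_s(r)\,dr .$$
The functions $e_s$ are uniformly bounded and tend to $0$ almost everywhere as $s\to0$. Thus, for every small $s$, some $v=u+rd$ with $0\le r\le s$ satisfies (2.5). It remains to take a finite $\varepsilon/2$-net in $X$ and an $s<\varepsilon/2$ which serves for all its points. ∎

**Lemma 2.5.** *Let $\pi$ be one-sidedly continuous, let $\rho$ be a summand, and let $d\in D(\pi)$. There is a $\lambda_d\in[0,1]$ such that $\psi=\rho-\lambda_d\pi$ satisfies, for each $r\in(0,1]$,*
$$\psi(u+rd)=\psi(u)\quad\text{for almost all }u. \tag{2.6}$$

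**Proof.** Take $s_n,h_n$ from the definition with $\varepsilon=1/n$. Let $\psi_n=\rho-\lambda_n\pi$ be given by Lemma 2.2 for the step $h_n$. After passing to a subsequence, $\lambda_n\to\lambda_d$, and then $\psi_n\to\psi$ uniformly.

Fix $r$ and put $m_n=\lfloor r/s_n\rfloor$, so that $m_nh_n\to rd$. By Lemma 2.3, for almost every $u$ the function $\psi$ is continuous at both $u$ and $u+rd$. For such a $u$, choose points $v_n\to u$ satisfying (2.5). Adding (2.3) along the progression gives
$$|\psi_n(v_n+m_nh_n)-\psi_n(v_n)-m_n\psi_n(h_n)|<1/n .$$
Therefore
$$\psi(u+rd)-\psi(u)=\lim_n m_n\psi_n(h_n).$$
The right side does not depend on $u$. The left side has integral zero over $I^k$. Hence both sides are zero. ∎

## 3. Extreme valid inequalities

### 3.1. *The two-slope theorem for $k$ rows*

**Theorem 3.1.** *Let $\pi$ be a one-sidedly continuous subadditive function on $I^k$. Suppose that $D(\pi)$ is not contained in the union of two rational hyperplanes. Then every summand of $\pi$ is a multiple of $\pi$. In particular, if $\pi$ is minimal, it is an extreme valid inequality for $\mathrm P(I^k,u_0)$.*

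**Proof.** We may assume $\pi\ne0$. Let $\rho$ be a summand. For $z\in\mathbb Z^k$, let $\chi_z$ be the corresponding character of $I^k$, and let $\hat\rho(z)$, $\hat\pi(z)$ be the Fourier coefficients. They exist by Lemma 2.3.

For $d\in D(\pi)$, equation (2.6) gives
$$(\chi_z(rd)-1)\,(\hat\rho(z)-\lambda_d\hat\pi(z))=0,\qquad 0<r\le1 .$$
If $z\cdot d\ne0$, the first factor is nonzero for small $r$. Hence
$$\hat\rho(z)=\lambda_d\,\hat\pi(z)\qquad\text{whenever } d\in D(\pi)\text{ and } z\cdot d\ne0. \tag{3.1}$$

By Lemma 2.3, $\pi$ is not constant almost everywhere. So $\hat\pi(z_0)\ne0$ for some $z_0\ne0$. Put $\lambda=\hat\rho(z_0)/\hat\pi(z_0)$.

Now let $z\ne0$ be arbitrary. By hypothesis, some $d\in D(\pi)$ lies in neither $z_0^\perp$ nor $z^\perp$. Applying (3.1) to $z_0$ gives $\lambda_d=\lambda$. Applying it to $z$ then gives $\hat\rho(z)=\lambda\hat\pi(z)$.

Thus $\rho-\lambda\pi$ is constant almost everywhere, and $\rho=\lambda\pi$ by Lemma 2.3. The last assertion follows from Property 2.1. ∎

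For $k=1$ the hypothesis on $D(\pi)$ says only that it is nonempty. Theorem 1.3 therefore follows from Property 2.4. The next corollary has two notable end cases, $m=1$ and $m=k$.

**Corollary 3.2.** *Let $\pi$ be a continuous minimal valid inequality for $\mathrm P(I^k,u_0)$. Let $L$ be an $m$-dimensional linear subspace lying in no rational hyperplane. Suppose that the restriction of $\pi$ to $L$ is Lipschitz and that, almost everywhere on $L$, its gradient is one of $m+1$ affinely independent vectors. Then $\pi$ is extreme.*

*In particular, $\pi$ is extreme if $r\mapsto\pi(rd)$ is piecewise linear with two slopes for one vector $d$ with rationally independent coordinates.*

**Proof.** Let the vectors be $g_0,\dots,g_m\in L$. Let $d_1,\dots,d_m$ be the basis of $L$ dual to $g_1-g_0,\dots,g_m-g_0$. If $d$ is one of the vectors $d_i$ or $d_i+d_j$ with $i\ne j$, then $g_l\cdot d$ takes only the values $g_0\cdot d$ and $g_0\cdot d+1$. By Fubini's theorem, the derivative of $\pi$ along $d$ has one of these values almost everywhere on almost every line in $L$ parallel to $d$. The union of those lines is dense in $I^k$. So $d/|d|\in D(\pi)$ by Property 2.4.

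Given nonzero integer vectors $z,z'$, choose $i,j$ with $z\cdot d_i\ne0$ and $z'\cdot d_j\ne0$. If neither $d_i$ nor $d_j$ lies outside $z^\perp\cup z'^\perp$, then $z'\cdot d_i=z\cdot d_j=0$. In that case $i\ne j$, and $d_i+d_j$ lies outside. Theorem 3.1 now applies. ∎

Thus, for any number of rows, a hypothesis on a single line can be enough. Theorem 3.1 also allows one of the two slopes to be replaced by a jump. Particular discontinuous families were proved extreme in [6] by passing to limits.

**Corollary 3.3.** *Let $\pi$ be a piecewise linear minimal valid inequality for $\mathrm P(I,u_0)$ with the same slope $a\ne0$ on every piece. Suppose that all its jumps are equal, and that at each jump $\pi$ is continuous from one side. Then $\pi$ is extreme.*

**Proof.** After a reflection we may assume $a>0$. By periodicity the jumps are downward, of some size $c>0$. Since $\pi\ge0$ and $a>0$, the left limit of $\pi$ at $0$ is positive. So $\pi$ jumps at $0$ and is continuous there from the right. For small $h>0$, therefore, $\pi(h)=ah$ and $\pi(-h)=c-ah$.

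For all but finitely many $u$, the increment $\pi(u+h)-\pi(u)$ is $ah$ or $ah-c$, so that $\delta(u,h)=0$. Hence $1\in D(\pi)$, and Theorem 3.1 applies. ∎

Theorem 1.4 asserts more than extremality. The difference is made up by the following property. It is due to Köppe and Zhou [12] for $k=1$. We follow their argument, with the Lipschitz step taken from [3].

**Property 3.4.** *A continuous, piecewise linear extreme valid inequality $\pi$ for $\mathrm P(I^k,u_0)$ is a facet.*

**Proof.** Let $\theta$ be as in Theorem 1.2, and let $e$ be a coordinate vector or its negative. The function $r\mapsto\pi(re)$ is linear on some interval $[0,r_0]$. So $r\mapsto\theta(re)$ is additive and non-negative there, and hence linear. By subadditivity $\theta(v)=O(|v|)$, and $\theta$ is Lipschitz.

Triangulate $[0,1]^{2k}$ so that $\Delta\pi$ is affine on each simplex. For a point $p$ of a simplex, let $\beta$ be the total barycentric weight of the vertices at which $\Delta\pi>0$. Then $\Delta\pi(p)\ge c_1\beta$ for a constant $c_1>0$.

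If the simplex has other vertices, they span a face on which $\Delta\theta=0$, and $p$ is within $O(\beta)$ of that face. If it has none, then $\beta=1$. In both cases $\Delta\theta(p)\le c_2\beta$ for a constant $c_2$.

So $\Delta(\pi-c\theta)\ge0$ for some $c>0$. A bounded function $\phi$ with $\Delta\phi\ge0$ is non-negative, because $n\phi(u)\ge\phi(nu)$ for all $n\ge1$. Hence $c\theta$ is a summand of $\pi$, and $\theta=\pi$ by Property 2.1. ∎

Corollary 3.2 with $m=k$, together with Property 3.4, gives Theorem 1.4.

### 3.2. *Directions which lie in two hyperplanes*

For continuous $\pi$, the case in which $D(\pi)$ lies in two rational hyperplanes, but not in one, can be settled completely. Call $\pi$ *separable* if $G=K+K'$ for two subgroups, on neither of which $\pi$ vanishes identically, such that
$$\pi(u+v)=\pi(u)+\pi(v),\qquad u\in K,\ v\in K'. \tag{3.2}$$
The following lemma is purely algebraic.

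**Lemma 3.5.** *Let $\pi\ne0$ be subadditive on $G$. Let $(H_i)$ be a family of subgroups, some $m$ of which generate $G$. Suppose that for every summand $\rho$ and every $i$ there is a $\lambda_i$ such that $\rho-\lambda_i\pi$ is invariant under $H_i$. Then $\pi=\pi_1+\dots+\pi_q$, with $q\le m$, for linearly independent subadditive functions $\pi_a$ such that*

(a) *the summands of $\pi$ are the functions $\sum\lambda_a\pi_a$ with $0\le\lambda_a\le1$;*

(b) *on each $H_i$, all but at most one of the $\pi_a$ vanish;*

(c) *$q\ge2$ if and only if $\pi$ is separable.*

**Proof.** Suppose first that $G=K+K'$ and (3.2) holds. For $w\in K\cap K'$ we get $\pi(w)+\pi(-w)=0$, so $\pi$ is invariant under $w$. Hence the rule $\pi^K(u+v)=\pi(u)$, for $u\in K$ and $v\in K'$, defines a function on $G$. It is a summand of $\pi$, equal to $\pi$ on $K$ and to $0$ on $K'$.

Write $\nabla_u\pi=\pi(\cdot+u)-\pi$. Join two indices $i\ne j$ by an edge if $\nabla_u\nabla_v\pi\ne0$ for some $u\in H_i$, $v\in H_j$. For a connected component $a$ of this graph, let $K_a$ be generated by its subgroups, and let $K_a'$ be generated by all the others.

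For fixed $v$, the $u$ with $\nabla_u\nabla_v\pi=0$ form a group, and the same is true with $u$ and $v$ exchanged. So $\nabla_u\nabla_v\pi=0$ for all $u\in K_a$, $v\in K_a'$. Evaluation at $0$ gives (3.2) for $K_a,K_a'$.

Put $\pi_a=\pi^{K_a}$. If the component $a$ contains none of the $m$ generating subgroups, then $K_a'=G$ and $\pi_a=0$. Any $w\in G$ is a finite sum $\sum w_a$ with $w_a\in K_a$. Repeated use of (3.2) gives
$$\pi(w)=\sum\pi(w_a)=\sum\pi_a(w).$$
Discard the $\pi_a$ which are zero. At most $m$ remain. Since $\pi_b$ vanishes on $K_a$ for $b\ne a$, they are linearly independent and (b) holds.

Now let $\rho$ be a summand. For $u\in H_i$ and $v\in H_j$,
$$\lambda_i\nabla_u\nabla_v\pi=\nabla_u\nabla_v\rho=\lambda_j\nabla_u\nabla_v\pi .$$
So $\lambda_i$ has a single value $\lambda_a$ on each component. The function $\rho-\lambda_a\pi$ is invariant under $K_a$, and so vanishes on $K_a$. By (2.1), $\rho$ inherits the equations (3.2). Therefore
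$$\rho(w)=\sum\rho(w_a)=\sum\lambda_a\pi_a(w).$$
The bounds on $\lambda_a$ follow from $0\le\rho\le\pi$ on $K_a$. Every such combination is plainly a summand, so (a) holds.

If $q\ge2$, the pair $K_1,K_1'$ shows that $\pi$ is separable. If $\pi$ is separable, then $\pi^K$ is a summand which is not a multiple of $\pi$, so $q\ge2$. ∎

**Theorem 3.6.** *Let $\pi$ be a continuous minimal valid inequality for $\mathrm P(I^k,u_0)$ such that $D(\pi)$ lies in no rational hyperplane. Then $\pi$ is, in exactly one way, a finite convex combination with positive weights of distinct extreme valid inequalities $\phi_1,\dots,\phi_q$. These are continuous, $q\le k$, and along each $d\in D(\pi)$ all but at most one of them are constant. The inequality $\pi$ is extreme if and only if it is not separable.*

**Proof.** For $d\in D(\pi)$, let $H_d$ be the closure of the line $\mathbb Rd$ in $I^k$. For a summand $\rho$, the function $\rho-\lambda_d\pi$ of Lemma 2.5 is continuous, and so is invariant under $H_d$.

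Choose from $D(\pi)$ a basis of its linear span. The sum of the corresponding subgroups $H_d$ is compact and dense, so it is all of $I^k$. Thus Lemma 3.5 applies with $m\le k$.

Put $\phi_a=\pi_a/\pi_a(u_0)$. These functions are minimal by Property 2.1 and continuous by Lemma 2.3. A summand of $\pi_a$ is a summand of $\pi$, and so is its complement in $\pi_a$. By (a) and linear independence, it is a multiple of $\pi_a$. Hence $\phi_a$ is extreme.

Any valid inequality occurring with positive weight in a finite convex decomposition of $\pi$ is minimal, and a multiple of it is a summand. By (a), it lies in the simplex with vertices $\phi_1,\dots,\phi_q$. This gives uniqueness. The remaining assertions follow from (b) and (c), since a subadditive function is invariant under any subgroup on which it vanishes. ∎

For example, let $\pi$ be a Lipschitz minimal valid inequality each of whose partial derivatives takes at most two values almost everywhere. This permits $2^k$ gradients. By Property 2.4 and Theorem 3.6, $\pi$ is extreme unless it is separable.

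### 3.3. *Finite groups*

For finite $G$, the extreme valid inequalities are the nontrivial facets of Gomory's master polyhedron [8]. The next theorem is classical when $G$ is cyclic and a generator has two increments [10].

**Theorem 3.7.** *Let $G$ be a finite abelian group and let $\pi$ be minimal for $\mathrm P(G,u_0)$. Let $T$ be the set of $h\in G$ for which $\pi(u+h)-\pi(u)$ takes at most two values. If $T$ generates $G$, then $\pi$ is extreme if and only if it is not separable. If $T$ is not contained in the union of two proper subgroups, then $\pi$ is extreme.*

**Proof.** The increments $\pi(h)$ and $-\pi(-h)$ occur at $u=0$ and $u=-h$. So $\delta(\cdot,h)=0$ for $h\in T$. Lemma 2.2 then gives $\psi(u+h)-\psi(u)=\psi(h)$ for all $u$, and summing over $u$ shows that $\psi(h)=0$.

Thus Lemma 3.5 applies to the cyclic subgroups generated by the elements of $T$, and the first assertion follows from Property 2.1. Under the second hypothesis $T$ generates $G$. If $q\ge2$, then by (b) each $h\in T$ would be a period of $\pi_1$ or of $\pi_2$. The two groups of periods are proper, so $q=1$. ∎

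## 4. Generating inequalities with two slopes in prescribed directions

We now construct minimal inequalities with given two-slope directions. They show that the conditions of Section 3 are sharp, and that these conditions are met by many functions.

The plan is that of Basu, Hildebrand and Molinaro [4] and of Lebair and Basu [13]. One gains slack in the subadditivity relations, fills in with few slopes as in [9], and restores symmetry. Those papers approximate continuous minimal inequalities, for rational $u_0$, by functions with $k+1$ gradients. Here the directions are prescribed and $u_0$ is arbitrary.

For a function $g$ on $I^k$, put $g^*(u)=1-g(u_0-u)$. Let $\operatorname{med}$ denote the pointwise middle value of three functions. If $\sigma=\sigma^*$, then $\operatorname{med}(\sigma,A,A^*)$ is also unchanged by $*$, whatever the function $A$.

**Lemma 4.1.** *Let $B$ be subadditive with $B(u_0)\ge1$. Let $\sigma=\sigma^*\ge0$ satisfy*
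$$\sigma(u)+\sigma(v)+\sigma(w)\ge1\qquad\text{whenever }u+v+w=u_0, \tag{4.1}$$
$$\sigma(u+v)-\sigma(v)\le B(u)\qquad\text{for all }u,v. \tag{4.2}$$
*Then $\pi=\operatorname{med}(\sigma,B,B^*)$ is a minimal valid inequality.*

**Proof.** Since $B(u)+B(u_0-u)\ge1$, we have $B^*\le B$. So
$$\pi=\max\{\min\{\sigma,B\},B^*\}.$$
Thus $0\le\pi\le B$, $\pi(0)=0$ and $\pi=\pi^*$. Given this symmetry, subadditivity of $\pi$ is the same as (4.1) for $\pi$.

Both $B$ and $B^*$ satisfy (4.2) in place of $\sigma$, and hence so does $\pi$. Let $u+v+w=u_0$. If $\pi=B$ at one of the three points, say at $u$, then
$$\pi(u)+\pi(v)\ge\pi(u+v)=1-\pi(w).$$
Otherwise $\pi\ge\sigma$ at all three points, and (4.1) for $\sigma$ applies. ∎

Fix linearly independent directions $d_1,\dots,d_k$. Put $\|\sum\xi_id_i\|=\sum|\xi_i|$, and let $N(u)$ be the least norm of a representative of $u\in I^k$. An *$S$-function* is a continuous, piecewise linear function on $I^k$ whose derivative along each $d_i$ is $\pm S$ almost everywhere.

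The functions $c\pm SN(u-v)$ of $u$ are $S$-functions. So is any continuous function which agrees at each point with one of finitely many $S$-functions. Every $S$-function satisfies (4.2) with $B=SN$.

**Lemma 4.2.** *Let $g=g^*$ satisfy $|g(u)-g(v)|\le MN(u-v)$. For every $S>M$ and $\eta>0$ there is an $S$-function $\sigma=\sigma^*$ with $|\sigma-g|\le\eta$.*

**Proof.** For each point $v$ we find an $S$-function $A\ge g-\eta$ and a neighborhood of $v$ on which either (i) $A<g$ and $A^*<g$, or (ii) $A=A^*$.

If $2v\ne u_0$, take $A(u)=g(v)-\gamma+SN(u-v)$ with $0<\gamma\le\eta$. Then $A\ge g-\eta$ and $A(v)<g(v)$. Also
$$A^*(v)=g(u_0-v)+\gamma-SN(u_0-2v)\le g(v)+\gamma-(S-M)N(u_0-2v).$$
For small $\gamma$ this is less than $g(v)$, and (i) holds near $v$.

If $2v=u_0$, then $g(v)=\frac12$. Put $w=\gamma(d_1+\dots+d_k)$ and
$$A(u)=\tfrac12+SN(u-v+w)-SN(w).$$
For small $\gamma>0$ we have $A\ge g-2SN(w)\ge g-\eta$, and $A$ is affine near $v$ with $A(v)=\frac12$. So (ii) holds near $v$.

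Finitely many of the neighborhoods cover $I^k$. Let $A_1,\dots,A_n$ be their functions, and define
$$\sigma_0=g,\qquad\sigma_j=\operatorname{med}(\sigma_{j-1},A_j,A_j^*).$$
Each $\sigma_j$ is continuous and equal to $\sigma_j^*$. It lies between $\min\{\sigma_{j-1},A_j\}$ and $\max\{\sigma_{j-1},A_j^*\}$. Since $A_j\ge g-\eta$ and $A_j^*\le g+\eta$, induction gives $|\sigma_j-g|\le\eta$.

Fix $u$, and let $V$ be the set of all the values $A_i(u)$ and $A_i^*(u)$. Each $\sigma_j(u)$ is $g(u)$ or belongs to $V$, and once in $V$ it remains there. By (i) or (ii), it belongs to $V$ at the latest after the step whose neighborhood contains $u$. Hence $\sigma=\sigma_n$ is an $S$-function. ∎

We can now say exactly which sets of directions support a two-slope theorem.

**Theorem 4.3.** *Let $u_0\in I^k\setminus\{0\}$ and let $D$ be a set of directions. The following are equivalent.*

(i) *Every continuous minimal valid inequality $\pi$ for $\mathrm P(I^k,u_0)$ with $D\subset D(\pi)$ is extreme.*

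(ii) *Every continuous, piecewise linear minimal valid inequality $\pi$ for $\mathrm P(I^k,u_0)$ with $D\subset D(\pi)$ is a facet.*

(iii) *$D$ lies in no rational hyperplane, and in no union $z^\perp\cup z'^\perp$ with $z,z'\in\mathbb Z^k$ and $z\cdot u_0,\ z'\cdot u_0\notin\mathbb Z$.*

**Proof.** Assume (iii), and let $\pi$ be as in (i). Theorem 3.6 applies. Suppose that $q\ge2$. For $a=1,2$, the periods of $\phi_a$ form a closed subgroup which does not contain $u_0$. So there is an integer vector $z_a$ whose character is trivial on this subgroup but not at $u_0$. Along each $d\in D$ one of $\phi_1,\phi_2$ is constant, and then $z_a\cdot d=0$ for that index. This contradicts (iii). Hence (i) holds.

Property 3.4 shows that (i) implies (ii). It remains to construct a continuous, piecewise linear, minimal inequality with $D\subset D(\pi)$ which is not extreme, whenever (iii) fails. There are two cases.

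*First case: $D\subset z^\perp\cup z'^\perp$ with $z\cdot u_0,\ z'\cdot u_0\notin\mathbb Z$.* We may assume $z'\ne\pm z$. Otherwise replace $z'$ by $2z$ or $3z$, one of which has a non-integer product with $u_0$.

For $\alpha\in(0,1)$, let $\mu_\alpha$ be the mixed integer cut on $I$. It equals $x/\alpha$ on $[0,\alpha]$ and $(1-x)/(1-\alpha)$ on $[\alpha,1]$. With subscripts taken modulo 1, put
$$\pi(u)=\tfrac12\mu_{z\cdot u_0}(z\cdot u)+\tfrac12\mu_{z'\cdot u_0}(z'\cdot u).$$
This is the midpoint of two minimal inequalities, which differ because their zero sets differ. Along any $d\in D$, one term is constant and the other has at most two slopes. So $D\subset D(\pi)$ by Property 2.4.

*Second case: $D\subset z^\perp$ with $z\ne0$ and $z\cdot u_0\in\mathbb Z$.* Choose an integer vector $z'$ with $\alpha=z'\cdot u_0\notin\mathbb Z$. We work first on $I^2$, with right-hand side $(\alpha,0)$. Write $\langle x\rangle$ for the distance from $x$ to the nearest integer, and take $S\ge4$ with $S\langle\alpha\rangle\ge1$.

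Lemma 4.2, with one row and $g=\frac12$, gives a function $\sigma$ on $I$ with slopes $\pm S$ such that
$$\sigma(x)+\sigma(\alpha-x)=1,\qquad|\sigma-\tfrac12|\le\tfrac1{12}.$$
Let $\kappa\ne0$ be an odd, piecewise linear, 1-Lipschitz function on $I$ with $|\kappa|\le\frac1{12}$ which vanishes on $[-\frac14,\frac14]$. For $c=-1,0,1$, put
$$\sigma_c(x,y)=\sigma(x)+c\,\kappa(y),\qquad B(x,y)=S\langle x\rangle+S\langle y\rangle .$$
Then $\sigma_c=\sigma_c^*$ takes values in $[\frac13,\frac23]$ and satisfies (4.1) and (4.2). By Lemma 4.1, $\theta_c=\operatorname{med}(\sigma_c,B,B^*)$ is minimal.

Where $\kappa(y)\ne0$ we have $B\ge1$ and $B^*\le0$. Therefore $\theta_c=\theta_0+c\,\kappa(y)$ everywhere. On every horizontal line, $\theta_0$ has slopes $\pm S$.

The functions $\pi_c(u)=\theta_c(z'\cdot u,\,z\cdot u)$ are continuous, piecewise linear and minimal for $\mathrm P(I^k,u_0)$. The function $\pi_0$ is the midpoint of $\pi_1\ne\pi_{-1}$. Along $d\in z^\perp$ its slopes are $\pm S\,z'\cdot d$, so $D\subset D(\pi_0)$. ∎

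When $1$ and the coordinates of $u_0$ are rationally independent, (iii) says just that $D$ is not contained in two rational hyperplanes. So the condition on directions in Theorem 3.1 cannot be weakened without reference to $u_0$.

The next theorem measures how many inequalities meet that condition. Let $\mathcal M$ be the complete metric space of continuous minimal valid inequalities for $\mathrm P(I^k,u_0)$, with the maximum norm.

**Theorem 4.4.** (a) *Let $d_1,\dots,d_k$ be linearly independent directions, let $\pi\in\mathcal M$, and let $0<\varepsilon<1$. For all large $S$ there is an $S$-function in $\mathcal M$ which is within $\varepsilon$ of $\pi$ and equals $SN$ near $0$. If $d_1$ has rationally independent coordinates, this function is a facet with exactly $2^k$ gradients.*

(b) *There is a dense $G_\delta$ subset of $\mathcal M$ whose members have two slopes along every direction, are extreme, and are not Lipschitz.*

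**Proof.** (a) Put $p=(1-\varepsilon)\pi+\varepsilon/2$. Then $p=p^*\ge\varepsilon/2$, and the sums in (4.1) are at least $1+\varepsilon/2$ for $p$. Averaging $p$ over a small ball gives a Lipschitz function $g=g^*$ within $\varepsilon/12$ of $p$. For large $S$, Lemma 4.2 gives an $S$-function $\sigma=\sigma^*$ within $\varepsilon/6$ of $p$. It is positive, it satisfies (4.1), and $|\sigma-\pi|\le\varepsilon$.

Put $B=SN$. For large $S$ we have $B(u_0)\ge1$ and $B\ge\pi-\varepsilon$, and hence $B^*\le\pi+\varepsilon$. By Lemma 4.1, the $S$-function $\operatorname{med}(\sigma,B,B^*)$ is minimal. It is within $\varepsilon$ of $\pi$, and it equals $B$ near $0$, where all $2^k$ gradients occur. The last assertion follows from Property 2.4, Theorem 3.1 and Property 3.4.

(b) Let $O(d,\varepsilon)$ be the set of $\pi\in\mathcal M$ which meet the requirement of Section 2.3 for the given $d$ and $\varepsilon$. By compactness, finitely many points $v$ suffice in that requirement. Each of them imposes one strict inequality (2.5). So $O(d,\varepsilon)$ is open. It is dense by (a) and Property 2.4.

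Intersect the sets $O(d,1/n)$ over all $n$ and over a countable dense set of directions. Since $O(d',\varepsilon/2)\subset O(d,\varepsilon)$ when $|d-d'|<\varepsilon/2$, the members of the intersection have two slopes along every direction. They are extreme by Theorem 3.1.

Finally, every Lipschitz member of $\mathcal M$ lies in one of the closed sets $\{\pi:\pi\le nN\}$. By (a), with $S>n$, these sets are nowhere dense. Removing them and applying Baire's theorem gives (b). ∎

We end with three explicit examples.

**Example 4.5.** Let $k=2$ and $u_0=(\frac12,0)$, and let $\alpha$ be irrational. Let $\nu\ge0$ be any continuous function on $\mathbb R$ with $\nu(0)=0$ and $\nu(r+r')\le\nu(r)+\nu(r')$, which tends to infinity as $|r|\to\infty$. Put
$$\sigma(x,y)=\tfrac13+\tfrac23\langle3x\rangle,\qquad B(x,y)=\min_{(x',y')\in(x,y)+\mathbb Z^2}\big(2|x'|+\nu(y'-\alpha x')\big).$$
Here $\sigma=\sigma^*\ge\frac13$, and $B$ is subadditive with $B\ge2\langle x\rangle$. So Lemma 4.1 applies, and $\pi=\operatorname{med}(\sigma,B,B^*)$ is continuous and minimal.

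On each line $r\mapsto u+r(1,\alpha)$, all three functions are piecewise linear with slopes $\pm2$. By Corollary 3.2, $\pi$ is extreme for every choice of $\nu$. For $\nu(r)=|r|$, it is a piecewise linear facet with at least four gradients. For $\nu(r)=\sqrt{|r|}$, it equals $2|x|+\sqrt{|y-\alpha x|}$ near the origin, so it has a continuum of gradients and is not Lipschitz.

**Example 4.6.** Some continuity is needed in Theorem 3.1. Let $\pi$ be as in Example 4.5, and let $L$ be the image in $I^2$ of the line spanned by $(1,\alpha)$. Then $u_0\notin L$. Let $\theta$ be $0$ on $L$, $1$ on $u_0+L$, and $\frac12$ elsewhere.

We have $\theta=\theta^*$. A sum in (4.1) for $\theta$ equals $1$ if one of the three points lies in $L$, and is at least $\frac32$ otherwise. So $\theta$ is minimal. Since $\theta$ is constant on the cosets of $L$, the minimal inequality $\frac12(\pi+\theta)$ still has two slopes along the direction of $(1,\alpha)$. It is not extreme.

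**Example 4.7.** Let $c$ be the Cantor function. Extend it to $\mathbb R$ by $c=1$ on $[1,2]$ and $c(x+2)=c(x)+1$. Put
$$\pi(x)=2c(2x)-2x,\qquad u_0=\tfrac12 .$$
The subadditivity of the Cantor function is known [7]. For this extension it can be seen as follows. The function $c_0(x)=x/2+\langle x/2\rangle$ is nondecreasing and has $\Delta c_0\ge0$. Both properties pass from $c_n$ to
$$c_{n+1}(x)=\tfrac12c_n\big(x+2c_0(x)\big).$$
These are the usual approximations to $c$, extended in the same way, so $\Delta c\ge0$.

Hence $\pi$ is periodic and bounded with $\Delta\pi\ge0$, and so it is non-negative. The identity $c(x)+c(1-x)=1$ shows that it is minimal.

For $h=\frac12 3^{-n}$, each increment of $\pi$ along the multiples of $h$ is either $2^{1-n}-2h=\pi(h)$ or $-2h=-\pi(-h)$. So $1\in D(\pi)$, and $\pi$ is extreme by Theorem 3.1. This inequality is continuous and has derivative $-2$ almost everywhere. Its second slope is carried by a set of measure zero.
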